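# A ONE-INEQUALITY PROOF FOR THE MODAL CLUSTERING OF DIRICHLET PROCESS MIXTURES WITH CONSTANT DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A Dirichlet process mixture induces a posterior distribution on the partitions of the sample, and its mode is a natural clustering estimate. Ascolani and Ghidini proved that, with Gaussian kernel and baseline, fixed concentration parameter $\alpha$ and constant data, this mode is a single cluster for all large sample sizes $n$. We give a shorter proof, which writes the weights of the clusters as moments of one random variable and applies Jensen's inequality. It needs no Gaussian integral and no optimization over the sizes or the number of clusters. It also shows that $n\ge 1+e\alpha$ suffices, whatever the other hyperparameters.

**KEYWORDS:** Dirichlet process; random partitions; posterior mode; Jensen's inequality.

## 1 Introduction

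Mixtures driven by a Dirichlet process (DP, Ferguson, 1973) are a standard tool in Bayesian nonparametrics, for estimating densities and for grouping observations. The model, due to Lo (1984), is

$$Y_i\mid\theta_i\overset{\text{ind.}}{\sim}k(\cdot\mid\theta_i),\qquad \theta_i\mid P\overset{\text{i.i.d.}}{\sim}P,\qquad P\sim DP(P_0,\alpha),\tag{1}$$

with kernel $k$, non-atomic baseline distribution $P_0$ and concentration parameter $\alpha>0$. Two of the observations $Y_{1:n}=(Y_1,\dots,Y_n)$ belong to the same cluster when their latent parameters coincide.

The large sample behavior of this clustering depends on how it is summarized. For fixed $\alpha$, the posterior on the number of clusters can be inconsistent (Miller & Harrison, 2013, 2014), although a prior on $\alpha$ restores consistency in some settings (Ascolani *et al.*, 2023). For data from well-specified finite location mixtures, Ascolani (2026) showed under regularity conditions that the extra clusters contain a vanishing fraction of the sample. As for the maximum a posteriori partition, Rajkowski (2019) proved in the Gaussian case that the convex hulls of two of its clusters share at most one point, a property which puts no restriction on constant data. That case was settled by Ascolani & Ghidini (2023), who showed that the maximum a posteriori partition eventually consists of one cluster.

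Their proof, the simplest we know of, bounds the posterior odds of a partition with $s$ clusters against the single cluster, in four steps. It computes the Gaussian marginal likelihoods, bounds their contribution by $e^{Ks}$ for a suitable constant $K$, maximizes a product of Gamma functions over the cluster sizes, and finally maximizes the resulting bound over $s$. In this note we keep their comparison with the single cluster and replace the four steps with Jensen's inequality, which treats the prior, the likelihood and all values of $s$ together.

Two ideas behind the argument have precedents. Writing the weights of a random partition as moment integrals is standard for normalized random measures (Pitman, 2003; James *et al.*, 2009). The link between log-convex weights, of which moments are an example, and a preference for unbalanced partitions was studied by Lee & Sang (2022).

## 2 The posterior on partitions

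Let $A=\{A_1,\dots,A_s\}$ be a partition of $\{1,\dots,n\}$ into non-empty clusters of sizes $a_1,\dots,a_s$, and write $[n]$ for the partition with one cluster. Under (1), the prior probability of $A$ is proportional to $\alpha^s\prod_j\Gamma(a_j)$, and given $A$ the $s$ cluster parameters are independent draws from $P_0$ (Antoniak, 1974). Bayes' formula therefore gives

$$\mathbb P(A\mid Y_{1:n})\propto\alpha^s\prod_{j=1}^s\Gamma(a_j)\int\prod_{i\in A_j}k(Y_i\mid\theta)\,P_0(\mathrm d\theta).\tag{2}$$

A *maximum a posteriori clustering* is a partition maximizing (2). The Gaussian specification is

$$k(\cdot\mid\theta)=N(\theta,\sigma^2),\qquad P_0=N(\mu_0,\sigma_0^2),\tag{3}$$

with fixed $\mu_0\in\mathbb R$ and $\sigma^2,\sigma_0^2>0$.

## 3 Constant data and main result

Suppose that the data are i.i.d. from the point mass at $c^*\in\mathbb R$, so that $Y_i=c^*$ for every $i$. The integral in (2) then equals $m_{a_j}$, where

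$$m_a=\int k(c^*\mid\theta)^a\,P_0(\mathrm d\theta).$$

Under (3) the function $k(c^*\mid\cdot)$ is positive and bounded, so $0<m_a<\infty$. The following statement is Theorem 1 of Ascolani & Ghidini (2023), with an explicit sample size.

**Theorem 1.** *Consider model (1) with specification (3), and let $Y_1=\dots=Y_n=c^*$. For every $\alpha$, $c^*$ and $(\mu_0,\sigma_0^2,\sigma^2)$, if $n\ge1+e\alpha$ then $[n]$ is the unique maximum a posteriori clustering.*

*Proof.* Draw $\theta$ from the law $k(c^*\mid\theta)P_0(\mathrm d\theta)/m_1$ and, independently, $T$ from the standard exponential distribution. Set $Z=T\,k(c^*\mid\theta)/m_1$. Since $\mathbb E[T^{a-1}]=\Gamma(a)$,

$$\mathbb E[Z^{a-1}]=\Gamma(a)\,\frac{m_a}{m_1^a},\qquad a=1,2,\dots\tag{4}$$

Dividing (2) by the constant $m_1^n$, we see that the posterior is proportional to $w(A)=\alpha^s\prod_j\mathbb E[Z^{a_j-1}]$.

Let $r=\mathbb E[Z^{n-1}]^{1/(n-1)}$. Jensen's inequality gives $\mathbb E[Z^{a-1}]\le r^{a-1}$ for $1\le a\le n$. As $\sum_j(a_j-1)=n-s$ and $w([n])=\alpha r^{n-1}$,

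$$w(A)\le\alpha^s r^{n-s}=\Big(\frac{\alpha}{r}\Big)^{s-1}w([n]).\tag{5}$$

It thus suffices to check that $r>\alpha$. We have $m_n\ge m_1^n$, again by Jensen's inequality, and $q!>(q/e)^q$ for $q\ge1$, because $e^q>q^q/q!$. Hence, by (4),

$$r^{n-1}\ge(n-1)!>\Big(\frac{n-1}{e}\Big)^{n-1}\ge\alpha^{n-1}.\qquad\square$$

## 4 Discussion

The proof uses (3) only to ensure that $0<m_a<\infty$. Theorem 1 therefore holds for any kernel and non-atomic baseline such that $k(c^*\mid\cdot)$ is bounded and $m_1>0$.

Under the same conditions, the short argument also gives the exact threshold. Indeed (5) holds for every $n\ge2$, and it is an equality both for $s=1$ and for $s=n$. So the unique mode is the single cluster if $\alpha<r$ and the partition into singletons if $\alpha>r$, where

$$r=\left\{(n-1)!\,\frac{m_n}{m_1^n}\right\}^{1/(n-1)}.$$

It follows that the constant $e$ in Theorem 1 cannot be lowered. Under (3), with $n$ fixed and $\sigma_0^2\to0$, bounded convergence gives $m_a\to k(c^*\mid\mu_0)^a$. Thus $r\to\{(n-1)!\}^{1/(n-1)}$, which is asymptotic to $(n-1)/e$ by Stirling's formula. Given $0<C<e$, take $n$ large, $\alpha=(n-1)/C$ and then $\sigma_0^2$ small. In this case $n\ge1+C\alpha$, and yet the mode is the partition into singletons.

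Constant data are essential to our argument, since they make the weight of a cluster depend on its size alone. We make no claim about non-degenerate data generating distributions, for which Rajkowski (2019) describes a much richer behavior.
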